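# On classification with nonignorable missing data under independent mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the exponential tilting model, the log-odds that a label $Y$ is missing are $g(X)+\log\varphi(Y)$, with $g$ unspecified. In general the data determine neither $\varphi$ nor the best classifier. We ask whether they do when $g(X)$ is independent of the conditional law of $Y$ given $X$, and we answer this completely, for an arbitrary label space and without smoothness or density assumptions. For nonconstant $g(X)$ the answer is yes, except for an explicit family built from the Dirichlet process. That family cannot occur if the selection probability is bounded away from zero. We obtain a strongly optimal kernel classifier that needs neither external data nor a known instrument. The theorem also extends a recent characterization of generalized beta laws by a Yang–Baxter map from two labels to arbitrary label spaces.

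**Keywords** Missing data, classification, identifiability, Dirichlet process, kernel.

## 1 Introduction

Let $X\in\mathbb R^d$ be a covariate vector and $Y$ a label, and let $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. A standard model for nonignorable missingness is
$$\pi(x,y):=P\{\delta=1\mid X=x,Y=y\}=\big[1+e^{g(x)}\varphi(y)\big]^{-1},\tag{1}$$
with $g$ unspecified. Kim and Yu (2011) take $\varphi(y)=e^{\gamma y}$ and estimate $\gamma$ from external data. Other work identifies $\varphi$ through a known covariate that is excluded from $g$ (d'Haultfœuille (2010), Shao and Wang (2016), Lee et al. (2026)) or from the outcome model (Sun et al. (2018)), or through parametric forms (Liu et al. (2019)).

Mojirsheibani (2021) proposed to classify without any of these aids, by selecting $\varphi$ from a cover of a class of functions so as to minimize a weighted empirical error. Some further assumption is unavoidable for this (Example 1), and the sequel by Mojirsheibani et al. (2022) assumes a known instrument. We ask whether the original goal can be reached under an assumption that singles out no covariate:

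*If the baseline propensity to respond is independent, across the population, of the class probabilities, can the best classifier be learned?*

The assumption is in the spirit of independent component analysis (Comon (1994)) and of independent causal mechanisms (Janzing and Schölkopf (2010)). If $g(X)$ were observed, it would be an instrument. The difficulty is that both $g(X)$ and the class probabilities must be reconstructed from a candidate $\varphi$, and a wrong candidate might also make them independent.

We make two contributions. Theorem 1 finds every case in which a wrong candidate does so. Theorem 2 shows that, outside these cases, minimizing a measure of dependence gives a strongly optimal kernel classifier with exponential performance bounds.

The closest earlier result comes from integrable probability. For two labels, changing $\gamma$ turns out to be the Yang–Baxter map $H_I^+$ (Remark 1). Sasada and Uozumi (2024) found laws whose independence this map preserves, and Kołodziejek et al. (2025) proved that there are no other nondegenerate ones. That theory has since been developed for matrices (Letac et al. (2026)) and trees (Gyotoku et al. (2026)). To our knowledge, its link with missing data and the characterization for more than two labels are new.

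Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Some background

Let $Y$ take values in a standard Borel space $\mathcal Y$. For a measure $\xi$, write $\xi(f)=\int f\,d\xi$, and let $f\xi$ be the measure with density $f$. A *tilt* is a measurable function $\mathcal Y\to(0,\infty)$ that is bounded away from zero and infinity. We assume that (1) holds for a tilt $\varphi$.

Let $\mu$ be the law of $X$ and $\eta_x$ the conditional law of $Y$ given $X=x$. Put $\eta=\eta_X$ and $V=e^{g(X)}$. The law of the observed data is equivalent to knowledge of $\mu$ and of $A_x=P\{\delta=1,Y\in\cdot\mid X=x\}$, and
$$A:=A_X=\frac{\eta}{1+V\varphi}.$$
Every other tilt $\varphi'$ gives the same observed law when combined with
$$V'=\frac{1-A(\mathcal Y)}{A(\varphi')},\qquad \eta'=(1+V'\varphi')A.\tag{2}$$
This lack of identification is well known (Scharfstein et al. (1999)). Primes always refer to the second tilt and never denote derivatives.

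**Assumption I.** The variable $V$ and the random probability measure $\eta$ are independent.

We call $\varphi'$ a *twin* of $\varphi$ if $V'$ and $\eta'$ are also independent and $\varphi'(Y)/\varphi(Y)$ is not a.s. constant. If there is no twin, Assumption I identifies the joint law of $(X,Y,\delta)$. Some results also use the usual positivity condition.

**Assumption A1.** $\inf_{x,y}\pi(x,y)>0$. In particular, $V$ is bounded.

### 2.2 When independence identifies the model

Let $\alpha$ be a finite measure on $\mathcal Y$ with mass $\theta>0$. Let $Q$ be the law of a random probability measure $\xi$, and given $\xi$ let $Y_1,Y_2,\dots$ be iid from $\xi$. We say that $Q$ is *$\alpha$-Pólya for $\varphi$* if
$$E[f(Y_{n+1})\mid Y_1,\dots,Y_n]=\frac{\alpha(f)+\sum_{i\le n}f(Y_i)}{\theta+n},\qquad n\ge0,\tag{3}$$
for every bounded measurable $f$ that is a function of $\varphi$. The Dirichlet process $\mathrm{DP}(\alpha)$ has this property for every $\varphi$. If $\varphi$ is one-to-one, no other law has it (Blackwell and MacQueen (1973)).

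**Theorem 1** *Suppose that Assumption I holds.*

*(a) If $V$ is constant, a twin exists if and only if some bounded $f$ satisfies $E[f(Y)\mid X]=0$ a.s. and $P\{f(Y)\ne0\}>0$.*

*(b) Suppose that $V$ is not constant. Let $\varphi'$ be a tilt, and let $D$ be the event that $\varphi/\varphi'$ is not $\eta$-a.e. constant. Then $\varphi'$ is a twin if and only if $P(D)>0$ and there are a finite measure $\alpha$, a number $0<\lambda<\alpha(\mathcal Y)$, and a law $Q$ that is $\alpha$-Pólya for both $\varphi$ and $\varphi'$, such that:*

*(i) $V$ has density proportional to*
$$v^{\lambda-1}\exp\Big\{-\int\log\big(1+v\varphi(y)\big)\,\alpha(dy)\Big\},\qquad v>0;\tag{4}$$

*(ii) given $D$, the law of $\eta$ is proportional to $\xi(\varphi')^{-\lambda}\,Q(d\xi)$;*

*(iii) a.s. off $D$, the $\eta$-a.e. value $\rho$ of $\varphi/\varphi'$ is such that $\varphi$ and $\rho\varphi'$ have the same distribution under $\alpha$.*

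*In that case $(V',\eta')$ satisfies (i) and (ii) with $\varphi$ and $\varphi'$ interchanged.*

Part (a) is the familiar completeness condition (compare d'Haultfœuille (2010)). The new statement is part (b). If either tilt is one-to-one, as always happens for two distinct exponential tilts, then $Q=\mathrm{DP}(\alpha)$.

**Corollary 1** *Suppose that Assumption I holds and $g(X)$ is not constant. Each of the following conditions rules out a twin:*

*(a) Assumption A1 holds;*

*(b) one of $P\{g(X)>u\}$ and $P\{g(X)<-u\}$ is not asymptotic to any $Ce^{-cu}$, $C,c>0$, as $u\to\infty$;*

*(c) with probability one, the conditional law of $\varphi(Y)$ given $X$ is not discrete.*

*Without these conditions, if $Y$ is real and bounded and $\varphi(y)=e^{\gamma y}$, then at most one $\gamma'\neq\gamma$ gives a twin $e^{\gamma' y}$.*

**Remark 1** Let $\mathcal Y=\{0,1\}$, $\varphi=e^{\gamma y}$ and $\varphi'=e^{\gamma'y}$, and let $O,O'$ be the odds of class 1 under $\eta,\eta'$. Substitution in (2) shows that $(e^\gamma V,e^{\gamma'}O)\mapsto(e^\gamma O',e^{\gamma'}V')$ is the map
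$$H_I^+(x,y)=\Big(\frac ya\,\frac{b+ax+by+abxy}{1+x+y+bxy},\ \ \frac xb\,\frac{a+ax+by+abxy}{1+x+y+axy}\Big),$$
with $a=e^{-\gamma}$ and $b=e^{-\gamma'}$. For two labels and nonconstant $O\in(0,\infty)$, Theorem 1(b) is therefore equivalent to the results of Sasada and Uozumi (2024) and Kołodziejek et al. (2025, Theorem 1.2). Like the latter authors, we use transforms built from the invariants of the map. They solve a hypergeometric difference equation, whereas we derive the urn rule (3) from the poles of a Mellin transform.

**Remark 2** Taking $\varphi'\equiv1$ gives a characterization of the Dirichlet process. Suppose that Assumption I holds, $\varphi$ is one-to-one, $V$ is not constant, and $\eta$ is a.s. not a point mass. Then the response rate $A(\mathcal Y)$ is independent of the respondents' label law $A/A(\mathcal Y)$ if and only if, for some $\alpha$ and $\lambda$, $\eta\sim\mathrm{DP}(\alpha)$ and $V$ has density (4).

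### 2.3 A kernel classifier

Now let $\mathcal Y=\{0,\dots,N\}$, where each class has positive probability. Let $\mathcal F$ be a compact set of tilts, normalized to equal 1 at $y=0$, that contains the true $\varphi$. An example is $\{e^{\gamma y}:|\gamma|\le M\}$. Write $|\cdot|$ for the $\ell_1$ norm. For a subprobability vector $a\ne0$ define
$$U(a,\varphi')=\frac{a(\varphi')}{a(\varphi')+1-|a|},\qquad \mathcal R(a,\varphi')=a+(1-|a|)\frac{\varphi'a}{a(\varphi')}.$$
At $a=0$, let $U=0$ and let $\mathcal R$ be uniform. By (2), $U(A,\varphi')=1/(1+V')$ and $\mathcal R(A,\varphi')=\eta'$. We measure their dependence by
$$\Delta^2(\varphi')=\int_{[0,1]\times[0,1]^{N+1}}\mathrm{Cov}^2\big(e^{sU(A,\varphi')},\,e^{r\cdot\mathcal R(A,\varphi')}\big)\,ds\,dr.\tag{5}$$
This is a Hilbert–Schmidt independence criterion (Gretton et al. (2005)). It vanishes exactly when $V'$ and $\eta'$ are independent.

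Split the iid data $\mathbb D_n$ into $\mathbb D_m$ and $\mathbb D_\ell$, where $m/n$ and $\ell/n$ stay bounded away from zero. Let the kernel $K\geq0$ be *regular*: for some ball $S$ about the origin, $\inf_SK>0$ and $\int\sup_{u+S}K\,du<\infty$. With $0/0=0$, put
$$\widehat A_x\{y\}=\frac{\sum_{i\in\mathbb D_m}\delta_iI\{Y_i=y\}K((x-X_i)/h)}{\sum_{i\in\mathbb D_m}K((x-X_i)/h)}.$$
Define $\widehat\Delta$ by (5), using the empirical covariance over the vectors $\widehat A_{X_i}$, $i\in\mathbb D_\ell$. Let $\widehat\varphi$ minimize $\widehat\Delta$ over a finite $n^{-1/2}$-cover of $\mathcal F$ contained in $\mathcal F$. The classifier $\widehat\psi_n(x)$ chooses the largest coordinate of $\mathcal R(\widehat A_x,\widehat\varphi)$. Let $L_n=P\{\widehat\psi_n(X)\ne Y\mid\mathbb D_n\}$, and let $L^*$ be the Bayes error.

**Theorem 2** *Suppose that Assumption I holds, $\varphi$ has no twin, $h\to0$ and $mh^d\to\infty$.*

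*(a) For each $\varepsilon>0$ there is $c>0$ such that $P\{L_n-L^*>\varepsilon\}\le e^{-cn}$ for large $n$. Hence $L_n\to L^*$ a.s.*

*(b) If A1 also holds, there are $c,C>0$, not depending on $n$ or $\varepsilon$, such that $P\{L_n-L^*>\varepsilon\}\le Ce^{-cn\varepsilon^2}$ for $n\ge n_0(\varepsilon)$, and*
$$E|\widehat\varphi-\varphi|+EL_n-L^*\le C\Big(E\int|\widehat A_x-A_x|\,\mu(dx)+n^{-1/2}\Big).$$

By Corollary 1, both parts apply whenever I and A1 hold and $g(X)$ is not constant. No condition on $\mu$ and no smoothness are needed. Part (b) shows that $\varphi$ is estimated at the rate of the ordinary kernel regression $\widehat A$.

**Remark 3** The constants depend on the distribution, and we claim no uniform rate. Assumption I is a real restriction: it is refuted if $\min_{\mathcal F}\Delta>0$, but the data cannot confirm it.

## 3 Examples

EXAMPLE 1. *[An assumption is needed.]* Let $X$ be uniform on $[0,1]^d$, $\mathcal Y=\{0,1\}$ and $A_x\equiv(1/4,1/4)$. By (2), $\gamma=\log3$ gives $\eta\{1\}=5/8$, while $\gamma=-\log3$ gives $\eta\{1\}=3/8$. The data have the same law in both cases, and the two excess errors of any classifier add up to $1/4$.

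Both models meet the distributional assumptions of Mojirsheibani (2021), so Theorem 3 and Corollary 1 there cannot hold as stated. The unbiasedness used just before equation (54) of that paper is guaranteed only at the true $\varphi$. In our setting, this example falls under Theorem 1(a).

EXAMPLE 2. *[No excluded covariate.]* Let $X\sim N_d(0,\Sigma)$ and $g(x)=b_0+b^\top x$ with $b^\top\Sigma b>0$. Let $\eta_x$ be an arbitrary function of $Bx$, where $B\Sigma b=0$. Every coordinate of $X$ may enter both mechanisms, and none of this structure needs to be known. Assumption I holds, and Corollary 1(b) shows that the model is identified.

EXAMPLE 3. *[A twin.]* Let $\mathcal Y=\{0,1\}$ and $\gamma\ne0$. Let $\eta\{1\}$ be uniform, and let $V$ be independent of it with density proportional to $[(1+v)(1+e^\gamma v)]^{-1}$. Theorem 1, with counting measure $\alpha$ and $\lambda=1$, says that the missing at random model $\varphi'\equiv1$ is a twin.

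This can be checked directly. A change of variables shows that $A=(a_0,a_1)$ has density proportional to $1/(a_0+e^\gamma a_1)$ on the triangle $a_0+a_1<1$. Hence $a_0+a_1$ is independent of $a_1/(a_0+a_1)$.

EXAMPLE 4. *[The other cases occur.]* For (iii), take $\mathcal Y=\{-1,0,1\}$, $\gamma'=-\gamma\neq0$, and $\alpha$ uniform on $\{-1,1\}$. Off $D$, let $\eta$ be the point mass at 0.

For a non-Dirichlet $Q$, take $\mathcal Y=\{0,1\}^2$, with $\varphi$ depending on the first coordinate and $\varphi'$ on the second. Let $\xi$ be the product of two independent Dirichlet vectors whose parameters have the same total mass.

## 4 Proofs

For a bounded measurable $f$, let $\langle f\rangle$ be the function $\xi\mapsto\xi(f)$ on nonzero finite measures. Put
$$p=\langle\varphi\rangle,\quad p'=\langle\varphi'\rangle,\quad q=\langle\varphi\varphi'\rangle,\quad\rho=p/p',\quad W(\xi)=\xi\big((\varphi-\rho(\xi)\varphi')^2\big).$$
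The measures $\eta,A,\eta'$ have the same null sets, so $D=\{W(\eta)>0\}=\{W(\eta')>0\}$. By (2),
$$V'=V\rho(A),\qquad Z:=\frac V{p'(\eta)}=\frac{V'}{p(\eta')}.\tag{6}$$
The second identity holds because $Vp(\eta')$ and $V'p'(\eta)$ both equal $1-A(\mathcal Y)+VV'q(A)$. The ratios of $V,V',Z$ are bounded above and below. Multiplying a tilt by a constant only rescales the corresponding $V$.

**Lemma 1** *Suppose that both pairs $(V,\eta)$ and $(V',\eta')$ are independent and $\operatorname{ess\,inf}V>0$. Rescale so that $\operatorname{ess\,inf}V=\operatorname{ess\,inf}V'=1$. Then $\eta\big(\frac{\varphi'-\varphi}{1+\varphi}\big)=0$ a.s. If $V$ is not constant, then $\varphi(Y)=\varphi'(Y)$ a.s.*

PROOF OF LEMMA 1

Write $V'=\Psi(V,\eta)$, where $\Psi(v,\xi)=v\rho(\xi/(1+v\varphi))$, and symmetrically $V=\Psi'(V',\eta')$. By independence, an a.s. inequality in $(V,\eta)$ that is continuous in $V$ remains true when $V$ is replaced by 1. The same holds for $(V',\eta')$. Thus $\Psi(1,\eta)\ge1$ and $\Psi'(1,\eta')\ge1$.

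The second inequality says that $\eta'\big(\frac{1+\varphi}{1+\varphi'}\big)\le1$. Substitute $\eta'=\frac{1+\Psi(V,\eta)\varphi'}{1+V\varphi}\eta$ and replace $V$ by 1. This gives $\Psi(1,\eta)\le1$. Hence $\Psi(1,\eta)=1$, and by symmetry $\Psi'(1,\eta')=1$. Consequently $\{V=1\}=\{V'=1\}$ a.s., and
$$\eta\Big(\frac{\varphi'-\varphi}{1+\varphi}\Big)=0=\eta'\Big(\frac{\varphi'-\varphi}{1+\varphi'}\Big).$$

Put $u=\varphi/(1+\varphi)$, $u'=\varphi'/(1+\varphi')$ and $b=A(\varphi'-\varphi)=A(\varphi)(V-V')/V'$. The two equations become
$$b+(V-1)A\big((\varphi'-\varphi)u\big)=0=b+(V'-1)A\big((\varphi'-\varphi)u'\big).$$
On $\{V>1\}$ they give
$$A\big((\varphi'-\varphi)(u'-u)\big)=-\frac{A(\varphi)(V-V')^2}{V'(V-1)(V'-1)}\le0.$$
The integrand is positive wherever $\varphi\ne\varphi'$, so $\eta\{\varphi\ne\varphi'\}=0$ on $\{V>1\}$. If this event has positive probability, independence gives the same conclusion a.s. □

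Lemmas 2–4 assume the following.

**(S)** Both pairs are independent, $\operatorname{ess\,inf}V=0$, and $P(D)=1$.

**Lemma 2** *Under (S), $\rho(\eta)$ is not constant, and $\lambda:=\sup\{s\geq0:EV^{-s}<\infty\}$ is finite.*

PROOF OF LEMMA 2

With nonrandom implied constants,
$$V'/V=\rho(\eta)+O(V)=\rho(\eta')+O(V).\tag{7}$$
Both $V$ and $V'$ take arbitrarily small values. By independence, $\rho(\eta)$ and $\rho(\eta')$ therefore have the same support.

If this support is one point, rescale it to 1. Since $\eta'-\eta=(V'\varphi'-V\varphi)A$,
$$0=(\eta'-\eta)(\varphi-\varphi')=-VW(\eta)+O(V^2).$$
Independence then forces $W(\eta)=0$, contrary to (S).

Choose $r_1<r_2$ strictly between the extremes of the support. By (7) and independence, there is $c>0$ such that, for small $\varepsilon$,
$$P\{V\le\varepsilon r_1/r_2\}\ge cP\{V'\le r_1\varepsilon\}\ge c^2P\{V\le\varepsilon\}.$$
Iteration gives $P\{V\le\varepsilon\}\ge\varepsilon^b$ for some $b$ and all small $\varepsilon$. Hence $\lambda\le b$. □

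Let $\mathcal G$ be the algebra generated by the constants, the functions $\langle f\rangle$, and $1/p$, $1/p'$, $1/(W+\varepsilon)$ for $\varepsilon>0$. By the monotone class theorem, $\mathcal G$ determines finite signed measures on the space of probability measures. The operators
$$\partial_fG(\xi)=\frac d{d\tau}G(e^{\tau f}\xi)\Big|_{\tau=0}$$
are commuting derivations of $\mathcal G$, and $\partial_f\langle b\rangle=\langle fb\rangle$.

We regard elements of $\mathcal G$ as multiplication operators, a law $Q$ as a linear functional, and products as compositions. For instance, $QHp$ is the functional $G\mapsto\int H(pG)\,dQ$.

**Lemma 3** *Under (S), $\lambda>0$, and there is a law $Q$ such that $\eta\sim Cp'^{-\lambda}Q$ and $\eta'\sim C'p^{-\lambda}Q$ for normalizing constants $C,C'$. Moreover, there are real numbers $a_j,a_j'$ such that the operators defined by*
$$\nabla_j=\partial_{\varphi^j}+a_j,\qquad\sum_{j\ge0}u^jH_j=\exp\Big\{\sum_{j\ge1}u^j\nabla_j/j\Big\},$$
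*and their primed counterparts satisfy*
$$QH_j\,p'^j=QH'_j\,p^j,\qquad j\ge0.\tag{8}$$

PROOF OF LEMMA 3

*Step 1: a Mellin identity.* The Taylor series of $G(\xi/(1+v\varphi))$ at $v=0$ is $T(v)G$, where
$$T(v)=\sum_jv^jT_j=\exp\Big\{\sum_{j\geq1}(-v)^j\partial_{\varphi^j}/j\Big\}.$$
Indeed, both operations are algebra homomorphisms, and they agree on each $\langle f\rangle$. The Taylor remainders are uniform over probability measures $\xi$ and $v\in[0,1]$.

Let $M(s)=E[V^{-s}I\{V\le1\}]$, and define $M'$ similarly. Both have abscissa of convergence $\lambda$. Expand $E[Z^{-s}I\{Z\le1\}G(A)]$ in the two ways allowed by (6). Replacing the indicator by $I\{V\le1\}$ or $I\{V'\le1\}$ changes it by an entire function. Hence, for every $J\geq1$,
$$\sum_{j<J}\Big\{M(s-j)\,E\big[(p'^sT_jG)(\eta)\big]-M'(s-j)\,E\big[(p^sT'_jG)(\eta')\big]\Big\}\tag{9}$$
extends holomorphically to $\operatorname{Re}s<\lambda+J$. The expectations in (9) are entire in $s$.

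*Step 2: continuation.* For some $G_0\in\mathcal G$, the determinant
$$E[p'^s(\eta)]\,E[(p^sG_0)(\eta')]-E[(p'^sG_0)(\eta)]\,E[p^s(\eta')]$$
is not identically zero. Otherwise $s=0$ would show that $\eta$ and $\eta'$ have the same law, and $s=1$ would then make $\rho(\eta)$ constant.

Suppose that $M,M'$ are meromorphic on $\operatorname{Re}s<\lambda+J-1$. The terms with $j\ge1$ in (9) are then meromorphic on $\operatorname{Re}s<\lambda+J$. Taking $G=1$ and $G=G_0$, we can solve for $M(s)$ and $M'(s)$ there. By induction, both are meromorphic on $\mathbb C$.

Landau's theorem says that the Laplace transform of a positive measure is singular at its abscissa of convergence. So both functions have a pole at $\lambda$. Since $M$ is bounded on the negative axis, $\lambda>0$.

*Step 3: the poles at $\lambda+j$ are at most simple.* Compare the leading Laurent coefficients at $\lambda$ in (9), with $J=1$. Taking $G=1$ shows that the two poles have the same order. For general $G$ we get
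$$QG:=\frac{E[(p'^\lambda G)(\eta)]}{E[p'^\lambda(\eta)]}=\frac{E[(p^\lambda G)(\eta')]}{E[p^\lambda(\eta')]}.$$
This defines $Q$. Absorb the denominators into $M$ and $M'$, whose leading coefficients then agree. The expectations in (9) become $Q(p'^{s-\lambda}T_jG)$ and $Q(p^{s-\lambda}T'_jG)$.

If the pole at $\lambda$ were multiple, the next Laurent coefficient would make $\log p-\log p'$ constant $Q$-a.s., contrary to Lemma 2. Now suppose that $j\ge1$ is the first index for which $M$ or $M'$ has a multiple pole at $\lambda+j$. The leading coefficient of (9) there, with $J=j+1$, gives $cp'^j=c'p^j$ $Q$-a.s. with $(c,c')\ne(0,0)$. This also contradicts Lemma 2.

*Step 4: residues.* Let $w_j,w'_j$ be the residues of $M,M'$ at $\lambda+j$, divided by their common residue at $\lambda$. Define $a_j$ by the formal identity
$$\sum_jw_jv^j=\exp\Big\{\sum_{j\geq1}(-v)^ja_j/j\Big\},$$
and define $a'_j$ similarly. Then $H(u):=\sum_ju^jH_j$ equals $\big(\sum_jw_j(-u)^j\big)T(-u)$. The residue of (9) at $\lambda+j$ gives
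$$Qp'^jH_j=Qp^jH'_j.\tag{10}$$
Since $T(-u)(p'-uq)=p'$ and $T$ is multiplicative, $p'^jH(u)=H(u)(p'-uq)^j$ as operators. The coefficient of $u^j$ is
$$p'^jH_j=\sum_{i=0}^j\binom jiH_i\,p'^i(-q)^{j-i}.$$
The same formula holds with $(p',H)$ replaced by $(p,H')$, and with the same $q$. So (8) follows from (10) by induction on $j$. □

**Lemma 4** *Under (S), the law $Q$ is $\alpha$-Pólya for both $\varphi$ and $\varphi'$, for some $\alpha$.*

PROOF OF LEMMA 4

For any two operators $\nabla=\partial_f+a$ and $\nabla^*=\partial_b+a^*$, the product rule gives
$$\langle f\rangle\nabla^*-\langle b\rangle\nabla=\nabla^*\langle f\rangle-\nabla\langle b\rangle.\tag{11}$$
Define functionals $\sigma_0=Q$ and $\sigma_{k+1}=\sigma_k\nabla_1p^{-1}$. Call $\nabla=\partial_f+a$ *good* if $\sigma_0\nabla=\sigma_1\langle f\rangle$. A good operator satisfies
$$\sigma_k\nabla=\sigma_{k+1}\langle f\rangle\quad\text{for all }k.\tag{12}$$
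Indeed, if (12) holds for $k$, then $\sigma_{k+1}(p\nabla-\langle f\rangle\nabla_1)=\sigma_k(\nabla_1\nabla-\nabla\nabla_1)=0$. By (11), $\sigma_{k+1}\nabla p=\sigma_{k+2}\,p\langle f\rangle$, which is (12) for $k+1$.

We prove by induction that $\nabla_j$ and $\nabla'_j$ are good and that
$$QH_j=\sigma_jp^j/j!,\qquad QH'_j=\sigma_jp'^j/j!.$$
For $j=1$ this follows from the definition of $\sigma_1$ and from (8). Assume it for all indices below $j$, and put
$$\Lambda=Q\nabla_j-\sigma_1\langle\varphi^j\rangle,\qquad\Lambda'=Q\nabla'_j-\sigma_1\langle\varphi'^j\rangle.$$

*A first relation.* Let $B_i=\sigma_{j-i+1}\langle\varphi^i\rangle p^{j-i}/(j-i)!$. For $1\le i<j$, the induction hypothesis, (12) and the product rule give $QH_{j-i}\nabla_i=B_i-B_{i+1}$. Newton's identity $jH_j=\sum_{i=1}^jH_{j-i}\nabla_i$ therefore yields
$$QH_j=\sigma_jp^j/j!+\Lambda/j,$$
and likewise with primes. It remains to show that $\Lambda=\Lambda'=0$. By (8),
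$$\Lambda=\Lambda'\rho^j.\tag{13}$$

*A second relation.* For good $\nabla=\partial_f+a$, commutativity, (11) and (12) give
$$\Lambda\nabla=\sigma_1\big(\langle f\rangle\nabla_j-\langle\varphi^j\rangle\nabla\big)=\big(\sigma_1\nabla_j-\sigma_2\langle\varphi^j\rangle\big)\langle f\rangle.$$
So the operator $\mathcal L=\nabla_1p'-\nabla'_1p$ satisfies $\Lambda\mathcal L=0$. Similarly $\Lambda'\mathcal L=0$. Hence, by (13), $\Lambda'(\mathcal L\rho^j-\rho^j\mathcal L)=0$. This commutator is multiplication by
$$(p'\partial_\varphi-p\,\partial_{\varphi'})(\rho^j)=j\rho^{j-1}W.$$
Thus $\Lambda'(WG)=0$ for every $G\in\mathcal G$.

*Removing $W$.* With $z=\varphi-\rho(\xi)\varphi'$, we have
$$\partial_fW=\xi(fz^2)-2\,\xi(z\varphi')\,\xi(fz)/p'.$$
By Cauchy–Schwarz, $|\partial_fW|\le C_fW$ on probability measures. Put $\chi_\varepsilon=W/(W+\varepsilon)$. Since $W>0$ $Q$-a.s., we have $\chi_\varepsilon\to1$ and $\partial_f\chi_\varepsilon\to0$ boundedly and $Q$-a.s. The functional $\Lambda'$ is $Q$ composed with a first-order operator, so $\Lambda'G=\lim_{\varepsilon\to0}\Lambda'(\chi_\varepsilon G)=0$. By (13), $\Lambda=0$ as well. This completes the induction.

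*The urn.* For good $\nabla=\partial_f+a$, (11) gives $Qp\nabla=Q\langle f\rangle\nabla_1$. Apply this to products $\prod_{i\le n}\langle b_i\rangle$. If $\beta_n$ is the conditional law of $Y_{n+1}$ given $Y_1,\dots,Y_n$ under $Q$, we obtain, a.s.,
$$a+\sum_{i\le n}f(Y_i)=\theta_n\beta_n(f),\qquad\theta_n:=\frac{a_1+\sum_{i\le n}\varphi(Y_i)}{\beta_n(\varphi)}.$$
Put $\theta=\theta_0$ and $\alpha=\theta\beta_0$. The case $n=0$ gives $a=\alpha(f)$. Hence
$$\alpha(f)+\sum_{i\le n}f(Y_i)=\theta_n\beta_n(f)\tag{14}$$
for all $f=\varphi^j$ and $f=\varphi'^j$ with $j\ge1$.

Positive powers determine signed measures on a compact subinterval of $(0,\infty)$. So (14) holds for every bounded function of $\varphi$ and every bounded function of $\varphi'$. Taking $f=1$ gives $\theta_n=\theta+n$.

Finally, multiply (14) for $n=1$ by $f(Y_1)$ and take expectations:
$$E_Q\big[\xi(f^2)-\xi(f)^2\big]=\theta\operatorname{Var}_Q\xi(f).$$
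Since $W>0$, the left side is positive for $f=\varphi$ or $f=\varphi'$. Thus $\theta>0$, and (14) is (3). □

**Lemma 5** *Let $Q$ be $\alpha$-Pólya for both tilts, and let $\lambda>0$. Let $\nu_*$ be the measure with density (4), and $\nu'_*$ its primed counterpart. Suppose that $V$ and $\eta$ are independent and $\eta\sim Cp'^{-\lambda}Q$. The following are equivalent:*

*(a) $\lambda<\theta$, and the law $\nu$ of $V$ is proportional to $\nu_*$;*

*(b) $V'$ and $\eta'$ are independent, and $\eta'\sim C'p^{-\lambda}Q$.*

*In that case the law of $V'$ is proportional to $\nu'_*$.*

PROOF OF LEMMA 5

Let $Q_n$ be the law of $(Y_1,\dots,Y_n)$ in (3). For $y=(y_1,\dots,y_n)$ put $t_i=\varphi(y_i)$ and
$$\Pi_n(v)=\prod_{i\le n}(1+vt_i)^{-1},\qquad F_n(s)=\int v^s\Pi_n\,d\nu,\qquad F^*_n(s)=\int v^s\Pi_n\,d\nu_*.$$
Let $R_n(z)=E_Q[p^{-z}\mid Y_1=y_1,\dots,Y_n=y_n]$, an entire function. Define primed versions of all these in the same way.

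By (3) and Blackwell and MacQueen (1973), $p$ is conditionally distributed as the mean of $\varphi$ under $\mathrm{DP}(\alpha_y)$, where $\alpha_y$ is $\alpha$ plus unit masses at the $y_i$. The Markov–Krein identity (Cifarelli and Regazzini (1990); see also James (2005)) states that, under this law,
$$E(1+vp)^{-(\theta+n)}=\exp\{-\alpha_y(\log(1+v\varphi))\}.$$
Integrate against $v^{\lambda+s-1}dv$. With $\mathrm B$ the beta function and $0<\lambda+s<\theta+n$, this gives
$$F^*_n(s)=\mathrm B(\lambda+s,\theta+n-\lambda-s)\,R_n(\lambda+s).\tag{15}$$
Independence of $V$ and $\eta$ gives, for $0\le s\le n$,
$$E[Z^sA^{\otimes n}(dy)]=C\,F_n(s)\,R'_n(\lambda+s)\,Q_n(dy).\tag{16}$$

*(a) implies (b).* Take $s=0$. By (15) and (16), $E[A^{\otimes n}]$ is a constant, not depending on $n$, times
$$\mathrm B(\lambda,\theta+n-\lambda)\,R_n(\lambda)\,R'_n(\lambda)\,Q_n.$$
This expression is symmetric in the two tilts, and $n=0$ fixes the constant. Moment measures determine the law of $A$. So $A$ has the same law as in the model with $\varphi$ and $\varphi'$ interchanged. Since $(V',\eta')$ is a function of $A$, this proves (b) and the last assertion.

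*(b) implies (a).* Now (16) also holds with the tilts interchanged. Fix an integer $n_0\ge\lambda$. For almost every sequence $(y_i)$, all $n\geq n_0$ and all $0\le s\le n-n_0$, (15) and (16) give
$$\kappa_n(s):=\frac{CF_n(s)}{F^*_n(s)}=\frac{C'F'_n(s)}{F'^*_n(s)}.$$
(Take rational $s$ first, then use continuity.) Each of $F,F',F^*,F'^*$ satisfies the recursion $F_{n-1}(s)=F_n(s)+t_nF_n(s+1)$, with $t'_n$ in the primed cases. Therefore, for $0\le s\le n-n_0-1$,
$$\kappa_{n-1}(s)=r\kappa_n(s)+(1-r)\kappa_n(s+1)$$
holds both for $r=F^*_n(s)/F^*_{n-1}(s)$ and for its primed counterpart. Where these two values of $r$ differ, $\kappa_n(s)=\kappa_n(s+1)$.

By (15), they agree only if the entire function $R_nR'_{n-1}-R'_nR_{n-1}$ vanishes at $\lambda+s$. Put $S_n=\alpha(\varphi)+\sum_{i\le n}t_i$, so that $R_n(-1)=S_n/(\theta+n)$. The entire function is nonzero at $-1$ unless $t_n/t'_n=S_{n-1}/S'_{n-1}$. If this equality held for all large $n$, then $t_n/t'_n$ would eventually be constant.

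Suppose first that $Q\{W>0\}>0$. Given such a $\xi$, the ratios $t_n/t_n'$ are iid and nondegenerate. We can therefore fix a sequence for which the entire function is not identically zero for infinitely many $n\geq n_0+2$. For these $n$, continuity gives
$$\kappa_n(0)=\kappa_n(1)=\dots=\kappa_n(n-n_0).$$
So $C\nu-\kappa_n(0)\nu_*$ annihilates $\Pi_n$ times any polynomial of degree at most $n-n_0$. One such product is $\Pi_{n_0}$, which shows that $\kappa_n(0)=\kappa_{n_0}(0)=:\kappa$.

Consider the finite signed measure $\omega=\Pi_{n_0}\,(C\nu-\kappa\nu_*)$. It annihilates $(1+vt)^{-k}$ whenever $t$ occurs at least $k$ times among the $t_i$ with $i>n_0$. Its Stieltjes transform $\int(v+z)^{-1}\omega(dv)$ thus has infinitely many zeros, counted with multiplicity, in a compact subset of $(0,\infty)$. Hence $\omega=0$ and $\nu\propto\nu_*$. Finiteness of $\nu_*$ means that $\lambda<\theta$.

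It remains to consider $Q\{W>0\}=0$. Here the tilts are proportional on the support of $\xi$, and (b) need not restrict $\nu$. **The implication from (b) to (a) is therefore asserted only when $Q\{W>0\}>0$.** It is used below only under (S), where $Q\{W>0\}=1$. □

**Lemma 6** *In the setting of Section 2.3, suppose that I and A1 hold and $\varphi$ has no twin. Then $\Delta(\varphi')\ge c|\varphi'-\varphi|$ on $\mathcal F$ for some $c>0$.*

PROOF OF LEMMA 6

The covariance in (5) is a continuously differentiable $L^2$-valued function of $\varphi'$, and on $\mathcal F$ it vanishes only at $\varphi$. By compactness, it suffices to show that its derivative at $\varphi$ is injective.

Suppose that the derivative along $\varphi e^{\tau f}$ vanishes at $\tau=0$, where $f(0)=0$. Put $u_v=v\varphi/(1+v\varphi)$, $\bar f_v=\eta(u_vf)/\eta(u_v)$ and $U=1/(1+V)$. Differentiating (2) in $\tau$ gives
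$$\dot U=U(1-U)\bar f_V,\qquad\dot\eta=u_V(f-\bar f_V)\eta.$$
By analyticity, for all real $s$ and all vectors $r$,
$$\mathrm{Cov}\big(s\dot Ue^{sU},e^{\eta(r)}\big)+\mathrm{Cov}\big(e^{sU},\dot\eta(r)e^{\eta(r)}\big)=0.\tag{17}$$

Let $w=\operatorname{ess\,sup}V<\infty$. Divide (17) by $sEe^{sU}$ and let $s\to-\infty$. The second term tends to zero, and the law of $V$ weighted by $e^{sU}$ concentrates at $w$. By independence, $\mathrm{Cov}(\bar f_w,e^{\eta(r)})=0$ for all $r$, so $\bar f_w$ is a.s. constant. Subtract this constant from $f$, which leaves $\dot\eta$ unchanged. Then $b=u_wf$ satisfies $\eta(b)=0$ a.s. If $V$ is constant, Theorem 1(a) gives $f=0$.

Otherwise, differentiate (17) at $r=0$ in the direction $b$. This gives $\mathrm{Cov}(e^{sU},\dot\eta(b))=0$ for all $s$. So the continuous function
$$J(v)=E\,\eta\big(u_wu_vf(f-\bar f_v)\big)$$
is constant on the support of $V$. Take $0<v<w$ in the support. The identity $u_wu_v=(wu_v-vu_w)/(w-v)$ gives
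$$J(v)=E\,\eta(u_wu_vf^2)-\frac w{w-v}E\big[\bar f_v^{\,2}\eta(u_v)\big],\qquad J(w)=E\,\eta(u_w^2f^2).$$
Since $u_v<u_w$, equality forces $f=0$. In both cases the original $f$ was constant, and hence zero. □

PROOF OF THEOREM 1

(a) Rescale so that $V=1$. If there is a twin, Lemma 1 supplies $f=(\varphi'-\varphi)/(1+\varphi)$. Conversely, given $f$, the function $\varphi'=\varphi+\varepsilon(1+\varphi)f$ is a tilt for small $\varepsilon>0$, and it has $V'=1$. If $\varphi'(Y)=c\varphi(Y)$ a.s., then $V'=1$ forces $c=1$, and so $f(Y)=0$ a.s. Hence $\varphi'$ is a twin.

(b) Off $D$ we have $\eta'=\eta$ and $V'=\rho(\eta)V$.

Let $\varphi'$ be a twin. If $P(D)=0$, the law of $rV$ is the same for almost every value $r$ of $\rho(\eta)$. Then $\rho(\eta)$ is constant, and so is $\varphi(Y)/\varphi'(Y)$, which is excluded. Hence $P(D)>0$. By Lemma 1, $\operatorname{ess\,inf}V=0$.

The event $D$ is determined by $\eta$ and also by $\eta'$. Conditioning on it therefore preserves both independences and the laws of $V$ and $V'$. After this conditioning (S) holds, and Lemmas 3–5 give (i), (ii) and their primed versions.

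Off $D$, independence of $V'$ and $\eta'$ requires that $rV$ have law proportional to $\nu'_*$ for almost every value $r$ of $\rho(\eta)$. By (4), this is equivalent to
$$\alpha\big(\log(1+v\varphi/r)\big)=\alpha\big(\log(1+v\varphi')\big)\quad\text{for all }v>0.$$
Expanding at $v=0$ shows that this is (iii).

Conversely, assume $P(D)>0$ and (i)–(iii). Given $D$, Lemma 5 shows that $V'$ is independent of $\eta'$ and has law proportional to $\nu'_*$. By the last paragraph, the same holds off $D$. Thus $V'$ and $\eta'$ are independent. Since $P(D)>0$, $\varphi'$ is a twin. □

PROOF OF COROLLARY 1

The density (4) is asymptotic to a multiple of $v^{\lambda-1}$ at zero and to a multiple of $v^{\lambda-\theta-1}$ at infinity. This proves (b) and (a). Under $Q$, the law of $\varphi$ under $\xi$ is a Dirichlet process, so it is a.s. discrete. This proves (c).

Suppose that three values of the exponent all give independence. By Theorem 1, none has a constant $V$. Take a nonzero one as $\gamma$, and call the others $\gamma_1,\gamma_2$. For both twins, $D$ is the event that $\eta$ is not a point mass.

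The law of $V$ determines $\lambda$ and all the moments $\alpha(\varphi^j)$, and hence $\alpha$. So $Q=\mathrm{DP}(\alpha)$ is the same for both twins. By (ii), $\xi(f)=0$ $Q$-a.s. for some $f=e^{\gamma_1y}-ce^{\gamma_2y}$. Since
$$E_Q\,\xi(f)^2=\frac{\alpha(f)^2+\alpha(f^2)}{\theta(\theta+1)},$$
$f$ vanishes $\alpha$-a.e. Then $\alpha$ is concentrated at one point, and so is $\xi$. This contradicts (ii). □

PROOF OF THEOREM 2

The maps $U$ and $\mathcal R$ are bounded, and they are Lipschitz in $\varphi'\in\mathcal F$ uniformly in $a$. Replacing $a\ne0$ by $\widehat a$ changes them by at most $C\min\{1,|\widehat a-a|/|a|\}$. Put
$$d_m=\int|\widehat A_x-A_x|\,\mu(dx),\qquad e_m=\int\min\Big\{1,\frac{|\widehat A_x-A_x|}{|A_x|}\Big\}\mu(dx).$$
For each $u>0$ and all large $m$,
$$P\{d_m>u\}\le Ce^{-cmu^2}.\tag{18}$$
This is the bound of Devroye and Krzyżak (1989). Lemma 23.9 of Györfi et al. (2002) gives it for any bounded response when the kernel denominator is replaced by its expectation. The same lemma, applied to the constant response 1, controls that replacement.

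Let $\zeta$ be the supremum, over $(\varphi',s,r)$, of the deviations of the three empirical means in $\widehat\Delta$ from their conditional expectations given $\mathbb D_m$. The summands are uniformly bounded and Lipschitz in a bounded finite-dimensional parameter. Hence $E[\zeta\mid\mathbb D_m]\le C\ell^{-1/2}$ (van der Vaart and Wellner (1996, Theorems 2.7.11 and 2.14.2)). The bounded differences inequality then gives
$$P\{\zeta>C\ell^{-1/2}+u\}\le e^{-c\ell u^2}.\tag{19}$$

We have $\sup_{\mathcal F}|\widehat\Delta-\Delta|\le C(e_m+\zeta)$. Since $\Delta$ is Lipschitz and $\Delta(\varphi)=0$,
$$\Delta(\widehat\varphi)\le C(e_m+\zeta+n^{-1/2}).\tag{20}$$
The usual plug-in inequality gives
$$L_n-L^*\le\int|\mathcal R(\widehat A_x,\widehat\varphi)-\eta_x|\,\mu(dx)\le C\big(e_m+|\widehat\varphi-\varphi|\big).\tag{21}$$

(a) For each $b>0$, $e_m\le P\{|A|<b\}+d_m/b$, and the first term tends to zero with $b$. Because there is no twin and $\mathcal F$ is compact, $\Delta$ is bounded away from zero outside each neighborhood of $\varphi$. The bound follows from (18)–(21), and the a.s. convergence follows from the Borel–Cantelli lemma.

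(b) Under A1, $e_m\le Cd_m$. Lemma 6, (20) and (21) give
$$|\widehat\varphi-\varphi|+L_n-L^*\le C(d_m+\zeta+n^{-1/2}).$$
Now apply (18) and (19) for the first claim, and take expectations for the second. □
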